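# Kinks and Scores: A Short Proof of Identifiability for Real Analytic nICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Independent Component Analysis (nICA) asks when independent hidden factors can be recovered from a nonlinear mixture. Manring and Huang (2026) state that when the source density has kinks and the mixing is real analytic, only a signed permutation and a translation remain ambiguous. We give a short proof of their theorem, with one necessary correction. The proof differentiates the change of variables formula once and examines the Jacobian at a single point. It needs no Weierstrass preparation and no comparison of Taylor coefficients, and it works under a weaker assumption. The correction is that a sign change must be read as a reversal of quantiles: the printed statement is false, for example for log-Laplace sources. We obtain the printed conclusion for every density in their class for which it is true, including the Laplace distribution and all finite Laplace mixtures.

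## 1 Introduction

In nICA one observes a mixture

$$x=f(s)+\epsilon \tag{1}$$

of independent sources $s=(s_1,\dots,s_k)$ with common density $\rho$, where $\epsilon$ is optional noise. A learned unmixing function $\tilde g$ yields the estimated sources $h(s)$, where $h=\tilde g\circ f$. Identifiability then comes down to describing the maps $h$ for which $h(s)$ has the same law as $s$.

Theorem 1 of Manring and Huang (2026) addresses real analytic diffeomorphisms $h$ and piecewise analytic densities with kinks. It asserts that $h$ is a signed permutation followed by a translation. As printed, this cannot be proved. If $L$ is standard Laplace, then $e^{L}$ satisfies their assumption and has the same law as $e^{-L}$, so $h(s)=1/s$ is a counterexample. Section 4.3 gives the details and further counterexamples supported on all of $\mathbb R$.

In this paper, we show by an elementary argument that this is the only kind of exception. Each coordinate of $h$ is a single source, either unchanged or with its quantiles reversed (Theorem 1). For symmetric densities the reversal is an ordinary reflection. Corollary 1 determines exactly when the printed conclusion holds. We add no hypothesis to the original ones, and we also cover the densities $\rho(t)\propto\exp(-|t|^\alpha)$ with $0<\alpha<1$, which the original assumption excludes.

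## 2 Related Work

Unrestricted nICA is not identifiable (Hyvärinen and Pajunen, 1999). One remedy is to condition on auxiliary observations (Khemakhem et al., 2020). Another is to restrict the mixing function, for instance to conformal maps (Buchholz et al., 2022) or to piecewise affine maps with mixture priors (Kivva et al., 2022). Singularities of the density also carry information. Barin-Pacela et al. (2024) show that a diffeomorphism between two axis-aligned grids of density discontinuities matches their hyperplanes, up to permuting and reversing the axes. This identifies quantized factors.

The closest work, and the only earlier argument for this theorem that we know, is that of Manring and Huang (2026). They match all the kink hyperplanes of $s$ with those of $h(s)$, using the fact that analytic zero sets are null, and determine the order of this matching. They then factor each coordinate of $h$ by the Weierstrass Preparation Theorem and run an induction on Taylor coefficients. The induction splits into cases by orientation, by the parity of the number of kinks, and by the parity of the Taylor order. Our proof has none of these stages.

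We keep three of their ideas: starting from the logarithm of the change of variables formula, playing a kink against analytic terms, and noting that a function constant on a hyperplane has its gradient normal to it. We use none of their results.

The transformation rule for the score (the gradient of the log density) in our Step 1 is standard. See Robbins (2024), and Varıcı et al. (2024) for its use in identifiability from interventions. The one-dimensional argument in Step 3 is also standard. The simplification lies in Step 2, which reads the zero pattern of the Jacobian directly from that rule.

## 3 Preliminaries

**Definition 1 (Real Analytic Diffeomorphism).** A map is real analytic if near each point it is the sum of a convergent power series. A real analytic diffeomorphism is a real analytic bijection between open subsets of $\mathbb R^k$ whose Jacobian is everywhere invertible.

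Derivatives, sums, products, compositions, quotients with nonvanishing denominator, and inverses of diffeomorphisms all preserve analyticity. Beyond this we use only the *identity theorem*: a real analytic function on a connected open set that vanishes on a nonempty open subset vanishes everywhere (Krantz and Parks, 2002).

**Definition 2 (Meromorphic at a Point).** A function $\psi$ of one variable is meromorphic at $\beta$ if there are real analytic functions $a\not\equiv0$ and $b$ on an open interval containing $\beta$ such that $a(t)\psi(t)=b(t)$ for all $t\ne\beta$ in that interval.

Factoring powers of $t-\beta$ out of $a$ and $b$ shows that, near $\beta$, such a $\psi$ is either zero or of the form $(t-\beta)^n u(t)$, with $n\in\mathbb Z$, $u$ analytic and $u(\beta)\neq0$. So either $\psi$ extends analytically across $\beta$, or it has a pole and $|\psi|\to\infty$ from both sides.

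**Definition 3 (Quantile Reversal).** Let $F$ be a cumulative distribution function that maps an open interval $I$ bijectively onto $(0,1)$. Its quantile reversal is

$$\tau(t)=F^{-1}\bigl(1-F(t)\bigr),\qquad t\in I.$$

The map $\tau$ is decreasing, is its own inverse, and preserves the distribution. It equals $t\mapsto 2\mu-t$ exactly when the distribution is symmetric about $\mu$.

## 4 Main Result

We first state our assumption and check that it follows from the original one. Throughout, $F$ is the distribution function of $\rho$, $\tau$ is its quantile reversal, and $\psi=(\log\rho)'$ is its score.

**Assumption 1.** The density $\rho$ puts all its mass on an open interval $I$, and is positive and real analytic on $I\setminus B$ for some finite set $B\subset I$. There is a point $\beta\in B$ at which $\psi$ is not meromorphic.

In Assumption 2 of Manring and Huang, $\log\rho$ is analytic between breakpoints $\beta_1<\dots<\beta_d$ interior to its connected support, and its one-sided derivatives differ at each breakpoint. For either parity of $d$, their third requirement continues the piece to the left of $\beta=\beta_{\lceil d/2\rceil}$ analytically across $\beta$. Thus $\psi$ has a finite left limit at $\beta$ that is not also its right limit. This rules out both a pole and an analytic extension, so **their assumption implies Assumption 1**.

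The densities $\rho\propto\exp(-|t|^\alpha)$ with $0<\alpha<1$ satisfy Assumption 1 as well, because $|\psi(t)|=\alpha|t|^{\alpha-1}$ and $\alpha-1$ is not an integer.

**Theorem 1.** *Let $\rho$ satisfy Assumption 1, and let $h$ be a real analytic diffeomorphism from $I^k$ onto an open subset of $\mathbb R^k$. Suppose that $s$ and $h(s)$ both have iid coordinates with density $\rho$. Then there is a permutation $\pi$ such that, on all of $I^k$,*

$$h_i(s)=\phi_i(s_{\pi(i)}),\qquad \phi_i\in\{\mathrm{id},\tau\},\qquad i=1,\dots,k.$$

*Proof.* There are three steps. We write the score of each output in terms of the scores of the sources, show that only one source can appear, and solve the remaining problem in one variable.

**Step 1: the score identity.** Every neighborhood of a point of $h(I^k)$ contains $h(s)$ with positive probability. So $h(I^k)$ lies in the closure of $I^k$ and, being open, in $I^k$. Let $J=(\partial h_i/\partial s_j)$ be the Jacobian. By change of variables,

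$$\sum_j\log\rho(s_j)=\sum_i\log\rho(h_i(s))+\log|\det J(s)|$$

almost everywhere. By continuity this holds throughout the dense open set where no coordinate of $s$ or $h(s)$ lies in $B$. Take gradients there and multiply by $M=(J^{\top})^{-1}$ to get

$$\psi(h_i(s))=\sum_{j}M_{ij}(s)\,\psi(s_j)+c_i(s). \tag{2}$$

Here $M$ and $c=-M\nabla\log|\det J|$ are real analytic on all of $I^k$. By continuity again, (2) holds whenever $s_1,\dots,s_k$ and $h_i(s)$ lie outside $B$.

**Step 2: one source per output.** Fix $i,j$ with $M_{ij}\not\equiv0$. We claim that $h_i$ maps the hyperplane $W_j=\{s\in I^k:s_j=\beta\}$ into $B$.

If not, $h_i$ avoids $B$ on a small open box $U$ around some point of $W_j$, whose $j$-th side meets $B$ only in $\beta$. By the identity theorem, $M_{ij}$ is nonzero on a nonempty open subset of $U$, and hence at some $p\in U$ with no coordinate in $B$. Freeze the other coordinates at their values in $p$, and let $s_j=t$ run over the $j$-th side of $U$. Every term of (2) except $M_{ij}\psi(t)$ is then analytic in $t$, including at $t=\beta$. The coefficient $M_{ij}$ is analytic in $t$ and nonzero at $t=p_j$. So $\psi$ is meromorphic at $\beta$, contrary to Assumption 1. This proves the claim.

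Since $W_j$ is connected and $B$ is finite, $h_i$ is constant on $W_j$. Therefore

$$\nabla h_i(\beta,\dots,\beta)\ \text{ is a multiple of the coordinate vector } e_j.$$

This gradient is a row of an invertible matrix, so it is nonzero and determines $j$. Thus each row of $M$ has at most one entry that is not identically zero. As $M$ is invertible, $M(s)=D(s)P$ with $D(s)$ diagonal and $P$ a fixed permutation matrix. Then $J(s)=D(s)^{-1}P$, which on the box $I^k$ means that $h_i(s)=\phi_i(s_{\pi(i)})$ for a permutation $\pi$, with $\phi_i'$ nowhere zero.

**Step 3: one variable.** Each $\phi_i$ is strictly monotone and preserves $\rho$. For $S\sim\rho$,

$$F(\phi_i(t))=\Pr\bigl[\phi_i(S)\le\phi_i(t)\bigr]=\begin{cases}F(t)&\text{if }\phi_i\text{ is increasing},\\ 1-F(t)&\text{if }\phi_i\text{ is decreasing}.\end{cases}$$

Hence $\phi_i=\mathrm{id}$ or $\phi_i=\tau$. ∎

### 4.1 Signed Permutations

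Theorem 1 gives the printed conclusion in every case where that conclusion is true.

**Corollary 1.** *Let $\rho$ satisfy Assumption 1 and let $k\ge1$. The following are equivalent.*

1. *Every $h$ as in Theorem 1 is a signed permutation followed by a translation.*
2. *Either $\rho$ is symmetric about some point, or $\tau$ is not real analytic on $I$.*

*Proof.* If $\rho$ is symmetric about $\mu$, then $\tau(t)=2\mu-t$ and Theorem 1 gives statement 1. If $\tau$ is not analytic, no $\phi_i$ can equal $\tau$, so $h$ is a permutation. In the remaining case, $\tau$ is a decreasing analytic diffeomorphism that preserves $\rho$ and is not a reflection. Then $h(s)=(\tau(s_1),s_2,\dots,s_k)$ violates statement 1. ∎

Statement 2 holds for each of the kinked distributions that Manring and Huang name, except the log-Laplace.

- The Laplace distribution is symmetric, as is a spike-and-slab mixture of Laplace distributions with a common center.
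- The asymmetric Laplace, triangular and truncated Laplace distributions have $B=\{\beta\}$. If $\tau$ is analytic, it must fix $\beta$. Otherwise $F=1-F\circ\tau$ would be analytic at $\beta$, and $\psi=F''/F'$ would be meromorphic there. So $F(\beta)=1/2$. In each of these families, the two sides of the kink have equal mass only in the symmetric case.
- Finite Laplace mixtures with arbitrary centers and scales are checked in Appendix A.

### 4.2 Assumption Tightness

Suppose that $k\geq2$ and that $\rho$ is positive and continuous on $I$ and analytic off a finite set $B$. Within this class, Assumption 1 is necessary for the conclusion of Theorem 1.

Indeed, suppose that $\psi$ is meromorphic at every point of $B$. A pole would make $\log\rho$ unbounded near that point, so $\psi$ extends analytically to $I$, and $\rho$ is analytic on $I$. With $\Phi$ the standard Gaussian distribution function, $q=\Phi^{-1}\circ F$ is then an analytic diffeomorphism onto $\mathbb R$. Now use the familiar measure preserving construction (Hyvärinen and Pajunen, 1999; Manring and Huang, 2026): apply $q$ to each coordinate, rotate the first two coordinates by $45^\circ$, and apply $q^{-1}$ to each coordinate. The resulting map is an analytic diffeomorphism that preserves the law of $s$ and mixes two sources.

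### 4.3 Limitations

The reversal $\tau$ cannot in general be replaced by a reflection, even under the original assumption. The log-Laplace density is

$$\rho(t)=\begin{cases}1/2,&0<t\le1,\\ 1/(2t^2),&t>1.\end{cases}$$

Both pieces of $\log\rho$ are analytic around $t=1$, where their derivatives are $0$ and $-2$. So Assumption 2 of Manring and Huang holds, as they themselves note. Yet $h(t)=1/t$ is an analytic diffeomorphism of $(0,\infty)$ that preserves $\rho$ and is not affine.

The gap is in the order-reversing case of their Appendix A. For this density, that case concludes that the factor $r$ in $h(t)-1=r(t)(t-1)$ is identically $-1$. In fact $r(t)=-1/t$, which equals $-1$ only at the kink.

Neither full support nor a different number of kinks repairs the statement. Let $\rho_0$ be a finite Laplace mixture that is symmetric about $0$ and has $d\ge1$ distinct centers. Put

$$q(t)=t+e^t-1,\qquad \rho(t)=\rho_0(q(t))\,q'(t).$$

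The map $q$ is an analytic diffeomorphism of $\mathbb R$. Each piece of $\rho_0$ is a positive combination of exponentials, so each piece of $\log\rho$ continues analytically to $\mathbb R$. The $d$ jumps of the score are those of $\rho_0$ multiplied by values of $q'>0$. Hence the original assumption holds. The reversal $\tau(t)=q^{-1}(-q(t))$ is analytic and fixes $0$. If it were a reflection it would be $t\mapsto-t$, and $q$ would be odd, which it is not.

These examples do not affect the separation of the sources. By Theorem 1, each recovered coordinate is still one of two explicit functions of a single true source.

## 5 Conclusion and Future Work

A single point where the score is not meromorphic forces an analytic diffeomorphism preserving the source law to act coordinate by coordinate. The only ambiguities left are permutation and quantile reversal. The argument relies on exact equality of laws and on the identity theorem, so it gives no error bounds. A natural next question is what quantitative control of $h$ would give approximate recovery when the laws are only close.

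## 6 LLM Usage Disclosure

This paper, including its proofs, was written by a language model.

## 7 Reproducibility Statement

The proof of Theorem 1 is complete in Section 4 and uses only the facts listed in Section 3 and elementary calculus. Appendix A only verifies one family of examples. There are no experiments.

## Appendix A: Finite Laplace Mixtures

Let $\rho(t)=\sum_m \frac{w_m}{2b_m}e^{-|t-\mu_m|/b_m}$ be a finite mixture with $w_m,b_m>0$ and distinct centers $\beta_1<\dots<\beta_d$. The derivative $\rho'$ jumps downward at each center, so Assumption 1 holds and the centers are exactly the points where $F$ is not analytic. We verify statement 2 of Corollary 1 by showing that if $\tau$ is analytic, then $\rho$ is symmetric. Symmetry is automatic for $d=1$, so let $d\ge2$.

Since $F\circ\tau=1-F$, the decreasing analytic diffeomorphism $\tau$ permutes the centers, and $\tau(\beta_j)=\beta_{d+1-j}$. Let $F_0,\dots,F_d$ be the pieces of $F$ from left to right, each continued analytically to $\mathbb R$. The equality $F_{d-j}\circ\tau=1-F_j$ holds on an interval, and hence on $\mathbb R$. The differences

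$$\Delta_j(t)=F_{j-1}(t)-F_j(t)=\sum_{m:\,\mu_m=\beta_j}w_m\left(\cosh\frac{t-\beta_j}{b_m}-1\right)$$

therefore satisfy $\Delta_{d+1-j}\circ\tau=\Delta_j$.

Each $\Delta_j$ is a strictly increasing function of $|t-\beta_j|$. So $\tau$ sends two distinct points equidistant from $\beta_j$ to two distinct points equidistant from $\beta_{d+1-j}$, that is,

$$\tau(2\beta_j-t)=2\beta_{d+1-j}-\tau(t).$$

Combining the cases $j=1$ and $j=d$ shows that $t+\tau(t)$ has period $2(\beta_d-\beta_1)>0$.

Finally, let $b=\max_m b_m$. There are constants $C,C'>0$ with $F(t)\sim Ce^{t/b}$ as $t\to-\infty$ and $1-F(t)\sim C'e^{-t/b}$ as $t\to\infty$. From $F(t)=1-F(\tau(t))$ we get $t+\tau(t)\to b\log(C'/C)$ as $t\to-\infty$. A periodic function with such a limit is constant, so $\tau$ is a reflection and $\rho$ is symmetric. ∎
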